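# A Short Proof that Maximality and E-admissibility Coincide in 0-1 Optimization with Compact Rectangular Focal Sets

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider a 0-1 optimization problem whose linear objective has coefficients described by a belief function with finitely many focal sets, each a Cartesian product of compact sets. Vu, Afifi, Lefèvre and Pichon proved that its maximal, E-admissible and possibly optimal solutions coincide, and that one deterministic problem decides whether a given solution is among them. We give a short proof from the definitions. The mean vectors of the compatible probability measures form a box, and one vertex of this box is the most favourable to a given solution against all its competitors at once. For the same belief functions, the first fact alone shows that E-admissibility and possible optimality coincide on every feasible set, a question left open in their paper.

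*Keywords:* Belief function, Combinatorial optimization, Maximality, E-admissibility.

## 1. Introduction

When the coefficients of a linear objective are known only through a belief function [5], feasible solutions have to be compared by a decision criterion. Two standard criteria are maximality and E-admissibility [6]. The first keeps a solution unless some competitor has a positive lower expected gain over it. The second keeps it if some compatible probability measure makes it best in expectation. In general, the second is more demanding.

Vu *et al.* [7] studied the case of finitely many focal sets that are products of compact sets. Their main result [7, Propositions 15 and 16] is that, for 0-1 problems, both criteria then select the *possibly optimal* solutions of an associated interval problem, and that a solution can be tested under a single coefficient vector. Their proof treats the three notions separately. Maximality is handled by minimizing over each focal set and recombining the minima through a formula for lower expectations taken from [9]. Possible optimality is handled by a second comparison argument, adapted from Yaman *et al.* [10]. E-admissibility is handled by an allocation of the masses and a theorem of [9] on compatible measures. The same authors later studied general capacities [8]. A related coincidence of the two criteria, in multi-label prediction with independent labels, appears in [2].

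This paper makes two contributions, both under the above assumption on the focal sets.

1. We prove the main result of [7] in full from one identity of sets (Proposition 1) and one sign inequality. The identity removes the belief function before any solutions are compared, so the three separate arguments are no longer needed. Neither result of [9] is used.
2. The identity also shows that E-admissible and possibly optimal solutions coincide for an arbitrary feasible set (Proposition 2). In [7], this is proved for convex, mixed-integer linear and 0-1 problems, and the general case is posed as an open question in Section 5.4.1.

The ingredients have precedents. The set of mean vectors is an instance of the Aumann expectation of a random set [1, 4], and bounding means through distribution functions goes back to Dempster [3]. One inclusion of our identity is derived from [9] in the proof of [7, Proposition 8]. The discrete measures that give the other inclusion are those of [7, Proposition 14]. The sign inequality underlies both [10, Theorem 2.1] and [7, Lemma 1]. The simplification comes from proving the identity first and reading both criteria off it. We have not been able to consult the full text of [8], which may use mean vectors in a similar way, so we claim no priority for Proposition 2.

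Sections 2 and 3 fix the notation for optimization problems and belief functions. Section 4 describes the model, Section 5 contains the proofs, and Section 6 concludes.

## 2. Problems with a linear objective

Given a nonempty set $\mathcal X\subseteq\mathbb R^n$ and a vector $c\in\mathbb R^n$, consider

$$\max\ c^Tx\quad\text{s.t. } x\in\mathcal X. \tag{LOP}$$

A solution $x\in\mathcal X$ is *optimal under* $c$ if $c^T(y-x)\le 0$ for all $y\in\mathcal X$. As in [7], we speak of Problem 01COP when $\mathcal X\subseteq\{0,1\}^n$. We work with maximization, and deduce the minimization case in Corollary 1.

## 3. Belief functions

Let $\Omega\subseteq\mathbb R^n$ be a closed set of possible coefficient vectors. A mass function $m$ assigns positive masses $m_1,\dots,m_K$, with sum 1, to nonempty closed sets $F_1,\dots,F_K\subseteq\Omega$, its *focal sets*. A Borel probability measure $P$ on $\Omega$ is *compatible* with $m$ if

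$$P(A)\ \ge\ Bel(A):=\sum_{r:\,F_r\subseteq A}m_r\qquad\text{for every Borel set }A\subseteq\Omega. \tag{1}$$

We write $\mathcal P(m)$ for the set of these measures. It is convex, because mixtures preserve (1).

## 4. Evidential coefficients: modelling

Throughout, we adopt the assumption of [7].

**Assumption 1 (RC).** *Every focal set $F_r$ is a Cartesian product of $n$ compact subsets of $\mathbb R$.*

The factors need not be intervals. Let $l_i^r$ and $u_i^r$ be the least and greatest elements of the $i$-th factor of $F_r$, and set

$$\bar l_i:=\sum_{r}m_rl_i^r,\qquad \bar u_i:=\sum_{r}m_ru_i^r,\qquad \mathcal C:=\prod_{i=1}^n[\bar l_i,\bar u_i].$$

By (1), every $P\in\mathcal P(m)$ is concentrated on the compact set $\bigcup_rF_r$. Its mean vector $\mu(P):=E_P(c)$ is therefore well defined.

**Definition 1.** *A solution $x\in\mathcal X$ is*

- *maximal, written $x\in Opt_{max}$, if no $y\in\mathcal X$ satisfies $\inf_{P\in\mathcal P(m)}E_P\big(c^T(y-x)\big)>0$;*
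- *E-admissible, written $x\in Opt_{adm}$, if some $P\in\mathcal P(m)$ satisfies $E_P\big(c^T(y-x)\big)\le0$ for all $y\in\mathcal X$;*
- *possibly optimal, written $x\in Opt^{\mathcal C}_{pos}$, if it is optimal under some $c\in\mathcal C$.*

These are the notions used in [7]. For maximality, see in particular Equation (54) there.

## 5. Evidential coefficients: solving

### 5.1. The general case

Since $E_P\big(c^T(y-x)\big)=\mu(P)^T(y-x)$, both criteria depend on a measure only through its mean vector. We first determine which mean vectors occur.

**Proposition 1.** *Under assumption RC, $\{\mu(P):P\in\mathcal P(m)\}=\mathcal C$.*

*Proof.* Let $P\in\mathcal P(m)$ and fix $i$. Applying (1) to the event $\{c_i>t\}$ and to its complement gives

$$\sum_{r:\,l_i^r>t}m_r\ \le\ P(c_i>t)\ \le\sum_{r:\,u_i^r>t}m_r .$$

Let $a:=\min_r l_i^r$, so that $c_i\ge a$ almost surely. Integrating over $t\in[a,\infty)$ yields $\bar l_i-a\le E_P(c_i)-a\le\bar u_i-a$. Hence $\mu(P)\in\mathcal C$.

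Conversely, the set of mean vectors is convex, so it suffices to show that it contains every vertex $v$ of $\mathcal C$. Such a vertex chooses the lower or the upper bound in each coordinate. By RC, the same choices among $l_i^r$ and $u_i^r$ define a point $v^r\in F_r$. Let $P:=\sum_r m_r\delta_{v^r}$, where $\delta$ denotes a point mass. Then $\mu(P)=v$, and $P$ satisfies (1) because $F_r\subseteq A$ implies $v^r\in A$. □

For $x\in\mathcal X$, Definition 1 now reads

$$x\in Opt_{adm}\iff \exists c\in\mathcal C\ \ \forall y\in\mathcal X:\ \ c^T(y-x)\le0, \tag{2}$$

$$x\in Opt_{max}\iff \forall y\in\mathcal X\ \ \exists c\in\mathcal C:\ \ c^T(y-x)\le0. \tag{3}$$

In (3) we used that a linear function attains its infimum on the box $\mathcal C$.

**Proposition 2.** *Under assumption RC, for every nonempty $\mathcal X\subseteq\mathbb R^n$,*

$$Opt_{adm}=Opt^{\mathcal C}_{pos}\subseteq Opt_{max}.$$

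*Proof.* The right-hand side of (2) is the definition of possible optimality, and it implies the right-hand side of (3). □

### 5.2. The 0-1 case

Conditions (2) and (3) differ only in whether $c$ may depend on $y$. For a 0-1 problem, one choice serves for every $y$, namely the vertex $\bar c^x$ of $\mathcal C$ given by

$$\bar c^x_i:=\bar u_i\ \text{ if }x_i=1,\qquad \bar c^x_i:=\bar l_i\ \text{ if }x_i=0.$$

This gives the main result, which is Proposition 15 of [7].

**Proposition 3 (Main result).** *Under assumption RC, let $\mathcal X\subseteq\{0,1\}^n$ and $x\in\mathcal X$. For the maximization problem, these four conditions are equivalent:*

*(i) $x\in Opt_{max}$;*

*(ii) $x\in Opt_{adm}$;*

*(iii) $x$ is optimal under $\bar c^x$;*

*(iv) $x\in Opt^{\mathcal C}_{pos}$.*

*Proof.* Since $\bar c^x\in\mathcal C$, we have (iii) ⇒ (iv). Proposition 2 gives (iv) ⇒ (ii) ⇒ (i).

Assume (i) and let $y\in\mathcal X$. By (3), some $c\in\mathcal C$ satisfies $c^T(y-x)\le0$. For each $i$,

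$$(c_i-\bar c_i^x)(y_i-x_i)\ge0,$$

because both factors are nonnegative if $x_i=0$ and both are nonpositive if $x_i=1$. Summing over $i$ gives $(\bar c^x)^T(y-x)\le c^T(y-x)\le0$. As $y$ was arbitrary, (iii) holds. □

For minimization, all notions are defined with the utility $-c^Tx$. Set $\underline c^x_i:=\bar l_i$ if $x_i=1$ and $\underline c^x_i:=\bar u_i$ if $x_i=0$. We recover Proposition 16 of [7].

**Corollary 1.** *Under the same assumptions, Proposition 3 holds for the minimization problem with $\underline c^x$ in place of $\bar c^x$.*

*Proof.* Apply Proposition 3 to the coefficients $-c$. Their focal sets $-F_r$ satisfy RC, their box is $-\mathcal C$, and the vertex associated with $x$ is $-\underline c^x$. □

**Example 1.** One of three items is to be chosen so as to maximize profit, so $\mathcal X=\{e_1,e_2,e_3\}$ consists of the unit vectors. Give mass $1/2$ to each of

$$F_1=\{1,5\}\times\{2,4\}\times\{0,1\},\qquad F_2=\{1,3\}\times\{4\}\times[1,3].$$

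Then $\mathcal C=[1,4]\times[3,4]\times[0.5,2]$. The vertices associated with $e_1,e_2,e_3$ are $(4,3,0.5)$, $(1,4,0.5)$ and $(1,3,2)$. By Proposition 3, all three solution sets equal $\{e_1,e_2\}$. For $e_1$, the proof of Proposition 1 supplies the witnessing measure $\frac12\delta_{(5,2,0)}+\frac12\delta_{(3,4,1)}$.

**Remark 1.** Rectangularity cannot be dropped from Proposition 3. Keep $\mathcal X$ as in Example 1 and take the single focal set $\{(1,3,0),(1,0,3)\}$. Then $e_1$ is maximal, since it beats each competitor in one of the two scenarios. It is not E-admissible, since the expected profits of $e_2$ and $e_3$ always sum to 3. The 0-1 hypothesis cannot be dropped either [7, Example 11].

**Remark 2.** For $x\ge0$, Proposition 1 shows that the lower and upper expectations of $c^Tx$ are $\bar l^{\,T}x$ and $\bar u^Tx$. The generalized Hurwicz, strong dominance and weak dominance criteria involve only these two numbers. Their characterizations in [7, Propositions 3–6] therefore also follow, by substitution into the definitions.

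## 6. Conclusion

With finitely many compact rectangular focal sets, the compatible mean vectors are exactly the points of a box. Maximality and E-admissibility then differ only in the order of two quantifiers, and E-admissibility is possible optimality whatever the feasible set. For 0-1 problems the order is immaterial, because the solution under test determines the only direction in which each coordinate can change. That last step fails for general integer variables, and we do not address the problem, raised in [7], of characterizing maximality for mixed-integer programs beyond condition (3).

## References

[1] Aumann, R.J.: Integrals of set-valued functions. J. Math. Anal. Appl. **12**(1), 1–12 (1965)

[2] Carranza Alarcón, Y.C., Destercke, S.: Skeptical binary inferences in multi-label problems with sets of probabilities. arXiv:2205.00662 (2022)

[3] Dempster, A.P.: Upper and lower probabilities induced by a multivalued mapping. Ann. Math. Stat. **38**(2), 325–339 (1967)

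[4] Molchanov, I.: Theory of random sets. Springer (2005)

[5] Shafer, G.: A mathematical theory of evidence. Princeton University Press (1976)

[6] Troffaes, M.C.M.: Decision making under uncertainty using imprecise probabilities. Int. J. Approx. Reason. **45**(1), 17–29 (2007)

[7] Vu, T.A., Afifi, S., Lefèvre, E., Pichon, F.: Optimization problems with evidential linear objective. Int. J. Approx. Reason. **161** (2023)

[8] Vu, T.A., Afifi, S., Lefèvre, E., Pichon, F.: Optimization problems with uncertain objective coefficients using capacities. Ann. Oper. Res. **344**, 383–412 (2025)

[9] Wasserman, L.A.: Belief functions and statistical inference. Can. J. Stat. **18**(3), 183–196 (1990)

[10] Yaman, H., Karaşan, O.E., Pınar, M.Ç.: The robust spanning tree problem with interval data. Oper. Res. Lett. **29**(1), 31–40 (2001)
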